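# INCLUSION CHAINS OF PATTERNS OF BOUNDED LENGTH: LINEAR WITHOUT ERASING, EXPONENTIAL WITH ONE ERASABLE VARIABLE, SUPEREXPONENTIAL WITH ALL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent paper of Korea Superintelligence Labs shows that $\mu(p)=2|p|-\#\mathrm{var}(p)$ increases along every strict morphic inclusion of non-erasing pattern languages, and along every strict inclusion between binary patterns of length at most eight. For the erasing setting it reports only a finiteness result. We determine how far bounds of this kind extend, by estimating the longest strict inclusion chain among patterns of length at most $n$ over any fixed finite alphabet with at least two letters.

Without erasing, the longest chain has $\Theta(n)$ members. If a fixed number $r\ge1$ of variables may be erased, it has $(r+1)^n$ members up to a polynomial factor. So a single erasable variable rules out every polynomially bounded integer measure. If all variables may be erased, it has $(\Theta(n/\log n))^n$ members, within a factor $2^{O(n)}$ of the number of all patterns. The longest morphic chain of erasing patterns has only $2^{\Theta(n)}$ members.

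## 1. Introduction

**Patterns and chains.** A pattern is a word over terminals and variables. Its language is obtained by substituting terminal words for the variables. In Angluin's *non-erasing* languages [1] the substituted words are non-empty, while in Shinohara's *erasing* languages [11] they may be empty. To interpolate between the two, we declare each variable either *solid* or *erasable*.

Fix a finite alphabet $\Sigma\supseteq\{0,1\}$. Let $D_r(n)$ be the largest number of members of a strict inclusion chain generated by patterns of length at most $n$, each with at most $r$ distinct erasable variables. Let $D_E(n)$ be the same quantity when every variable is erasable.

The number $D_0(n)-1$ is the largest *inclusion depth*, in the sense of Luo [9], of a pattern of length at most $n$. Once erasing is allowed, the length bound must be imposed on the whole chain. For erasable $e$, the infinite chain $L(0e)\supsetneq L(0e^2)\supsetneq L(0e^4)\supsetneq\cdots$ lies above $L(0)$.

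**What was known.** Luo conjectured that $\mu(p)=2|p|-\#\mathrm{var}(p)$ increases when a non-erasing language strictly shrinks. The paper [8] proves this for inclusions realised by a morphism, and for binary patterns of length at most 8. For general non-erasing chains, Angluin's analysis of shortest words gives a quadratic bound.

For erasing patterns, [8] cites a finiteness statement of Freydenberger [4, Proposition 7.4] about reduced superpatterns, and notes that it carries no numeric bound. Infinite chains of erasing languages appear in work on learnability and descriptive patterns [10, 6], necessarily with unbounded pattern length. We know of no earlier estimate of $D_E(n)$, or of $D_r(n)$ for $r\ge1$.

**Results.** Implied constants may depend on $\Sigma$.

- *Each erasable variable adds one to the base* (Theorem 6.3). For fixed $r\ge1$ there is a constant $C$ such that $n^{-C}(r+1)^n\le D_r(n)\le(n+1)^3(r+1)^n$ for large $n$.
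- *The erasing languages* (Theorem 6.3). We have $D_E(n)=(\Theta(n/\log n))^n$.
- *Morphic chains are much shorter* (Theorems 4.1 and 4.2). The longest morphic chain of erasing patterns of length at most $n$ has $2^{\Theta(n)}$ members. The upper bound uses $\mu$, which now appears in the exponent.
- *Without erasing, a linear measure works at every length* (Theorem 3.2). The measure $11|p|-\#\mathrm{var}(p)$ increases along every strict non-erasing inclusion. Hence $D_0(n)=\Theta(n)$.

**What is not claimed.** We do not decide Luo's conjecture with its coefficient 2. The patterns in our long chains contain terminals, and their erasable variables occur many times. No proof rests on computation, and none has been machine-checked.

**Provenance.** Describing the faults of an encoded computation by finitely many patterns is the method of the undecidability proofs of Jiang, Salomaa, Salomaa and Yu [7], Freydenberger and Reidenbach [5], and Bremer and Freydenberger [3]. The use of dummy instances for idle tests comes from [3]. In those proofs one pattern supplies words and a different pattern tests them. In a chain, every pattern must do both. To obtain the exact base, it must also spend almost all of its length on recording its place in the chain. Sections 5 and 6 meet these two requirements.

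## 2. Preliminaries

A *ground substitution* is a terminal-preserving morphism into $\Sigma^*$ that gives every solid variable a non-empty value. The images of $p$ are its *instances*, and they form $L(p)$. Two words are *comparable* if one is a prefix of the other. A word is *unbordered* if no non-empty proper prefix of it is also a suffix.

The *skeleton* of $p$ is obtained by deleting its erasable variables. The next observation is essentially in [1].

**Lemma 2.1.** *If $L(p)\subseteq L(q)$ and the two skeletons have the same length, then the skeleton of $p$ has at most as many variables as that of $q$. If it has equally many, the skeletons agree up to renaming.*

*Proof.* The shortest words of a language are the one-letter instances of its skeleton. There are $|\Sigma|^v$ of them, where $v$ counts the variables of the skeleton. They determine the skeleton: a position is a terminal exactly when it is constant on these words, and two other positions carry the same variable exactly when they always agree. □

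We use three results from the literature.

- **(F1)** [8, Theorems 3.1 and 3.3]. If $\sigma$ substitutes non-empty patterns for variables, then $\mu(\sigma(q))\ge\mu(q)$. In case of equality, some such substitution maps $\sigma(q)$ back to $q$.
- **(F2)** [7]. For terminal-free erasing patterns over at least two letters, $L(p)\subseteq L(q)$ holds exactly when $p$ is a morphic image of $q$.
- **(F3)** [2]. The Bell numbers satisfy $B_n<(0.792\,n/\ln(n+1))^n$.

## 3. Upper bounds

**Proposition 3.1.** *We have $D_r(n)\le(n+1)^3(r+1)^n$ and $D_E(n)\le(O(n/\log n))^n$.*

*Proof.* By Lemma 2.1, a chain involves at most $(n+1)^2$ skeletons up to renaming. A pattern is determined by its skeleton and by a word of length at most $n$ over $r+1$ symbols, which records where each erasable variable stands. This gives the first bound.

A pattern is also determined, up to renaming, by a partition of the set consisting of its positions and the letters of $\Sigma$. So $D_E(n)\le nB_{n+|\Sigma|}$, and (F3) applies. □

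**Theorem 3.2.** *If $p,q$ are non-erasing patterns and $L(p)\subsetneq L(q)$, then*
$$11|p|-\#\mathrm{var}(p)>11|q|-\#\mathrm{var}(q).$$
*Consequently $n\le D_0(n)\le 11n$.*

*Proof.* Put $d=|p|-|q|\ge0$. Lemma 2.1 settles $d=0$, so let $d\ge1$. Write $\mathrm{rep}(u)=|u|-\#\mathrm{var}(u)$ and $g=10d$. If the inequality fails, then $\mathrm{rep}(q)-\mathrm{rep}(p)\ge g$.

For $1\le c\le g$ and $0\le s\le d$, let $j(c,s)$ be the least $j$ such that
$$\mathrm{rep}(q[1..j])-\mathrm{rep}(p[1..j+s])\ge c .$$
The left side is at most 0 for $j=0$ and at least $g$ for $j=|q|$, and it changes by at most 1 per step. So $j=j(c,s)$ exists. The symbol $q[j]$ is a terminal or a repeated variable, and $p[j+s]$ is the first occurrence of a variable. Moreover $j(c,s)$ increases strictly with $c$ and weakly with $s$.

Let $w$ be a one-letter instance of $p$, and parse it as an instance of $q$. Let the image of $q[j]$ start at position $j+s_j$, so that $0\le s_1\le s_2\le\cdots\le d$. The monotone map $s\mapsto s_{j(c,s)}$ of $\{0,\dots,d\}$ has a least fixed point $a_c$, and $a_1\le\cdots\le a_g$.

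The positions $t_c=j(c,a_c)+a_c$ are therefore distinct first occurrences in $p$. The letter $w[t_c]$ starts the image of $q[j(c,a_c)]$. Hence it equals either a prescribed terminal or the earlier letter $w[i+s_i]$, where $i$ is the first occurrence of that variable in $q$.

There are at most $\binom{g+d}{d}$ choices for $(a_c)$. Each determines at most $g$ indices $i$, and their shifts have at most $\binom{g+d}{d}$ choices. For fixed choices, a uniformly random $w$ satisfies all $g$ equations with probability $|\Sigma|^{-g}$. Thus
$$2^{10d}\le\binom{11d}{d}^2\le(11\mathrm e)^{2d}<900^d,$$
which is false.

The lower bound on $D_0(n)$ comes from the patterns $x_1\cdots x_j$ with $j\le n$. □

## 4. Morphic chains with erasing

In this section every variable is erasable. A chain is *morphic* if each pattern is the image of the preceding one under a terminal-preserving morphism, which may erase variables.

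**Theorem 4.1.** *A strict morphic chain of erasing patterns of length at most $n$ has fewer than $2^{2n+1}$ members.*

*Proof.* Let the chain be $p_0,p_1,\dots$, and fix its morphisms. For $i\le j$, obtain $p_{i,j}$ from $p_i$ by deleting the variables erased by the composite morphism $p_i\to p_j$.

Let $i\le j\le l$. The pattern $p_{i,l}$ arises from $p_{i,j}$ by deleting variables. So $\mu(p_{i,l})\le\mu(p_{i,j})$, with equality only if the two coincide. Also $p_{j,l}$ is a non-erasing image of $p_{i,l}$. By (F1), $\mu(p_{i,l})\le\mu(p_{j,l})$, with equality only if the two have the same language. If both equalities hold, then
$$L(p_j)\supseteq L(p_{j,l})=L(p_{i,l})=L(p_{i,j})\supseteq L(p_j).$$
By strictness this happens for at most one $j\in[i,l]$.

Let $N(a)$ be the largest number of indices in an interval $[i,l]$ with $\mu(p_{i,l})\ge2n-a$. In such an interval, at most $N(a-1)$ indices $j$ make the first inequality strict, and at most $N(a-1)$ make the second strict. So $N(a)\le2N(a-1)+1$ and $N(-1)=0$, whence $N(2n)<2^{2n+1}$. □

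**Theorem 4.2.** *For $n\ge8$ there is a strict morphic chain of at least $2^{(n-8)/21}$ terminal-free erasing patterns of length at most $n$.*

*Proof.* We build sequences $\mathcal C_h$ of pairs of words over variables. Each sequence runs from a pair of distinct variables to $(\varepsilon,\varepsilon)$. Each pair maps to the next under a single morphism, and no morphism maps it to the previous pair.

Let $\mathcal C_0$ be $(x,x'),(\varepsilon,\varepsilon)$. With new variables $t,y,y'$, let $\mathcal C_{h+1}$ consist of:

1. the pair $(x,x')$;
2. the pairs $(tt,\ A\,t\,B\,t\,y\,t\,y')$, for $(A,B)$ in $\mathcal C_h$;
3. the pairs $(tt,\ t\,t\,A\,t\,B)$, for $(A,B)$ in a copy of $\mathcal C_h$ that avoids $t$ and starts at $(y,y')$;
4. the pair $(\varepsilon,\varepsilon)$.

The last pair of item 2 is the first of item 3, and is listed once. The forward morphisms are evident.

A backward morphism inside item 2 or 3 must fix $t$. Both second components contain exactly three $t$'s, so it would give a backward morphism in $\mathcal C_h$. The first and last steps clearly cannot be reversed. Thus $\mathcal C_h$ has $3\cdot2^h-1$ members, each with $|A|+|B|\le7h+2$.

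Encode $(A,B)$ as $A^3ssB^3$, with $s$ new. Consider a morphism between two encodings. Every variable other than $s$ occurs at least three times, so its image avoids $s$. The two occurrences of $s$ are adjacent, so $s$ maps to $s$. The morphism therefore maps one pair to the other. By (F2), the encoded chain is strict. Take $h=\lfloor(n-8)/21\rfloor$. □

## 5. A catalogue and its certificate

The members of our long chains differ only in one factor, the *code*. If a substitution gives the main variables their intended values, and uses the code inside a fixed catalogue of all codes, then the next code appears just after it. Any other substitution is either harmless or contains a detectable fault. A fault lets us parse the same word with the code's erasable variables erased, and then all codes look alike.

**The two regimes.** Let $m$ be large. We treat two cases together.

| | Regime M (mixed) | Regime E (erasing) |
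|---|---|---|
| parameters | $r\ge1$ fixed, $m$ a multiple of $r+1$ | $r\ge2$ arbitrary |
| erasable variables | $e_1,\dots,e_r$ only | all |
| intended value $\bar e_i$ | $11\,0^i$ | $1^i\,0\,1^{r-i}$ |
| codes | words of length $m$ over $\ast,e_1,\dots,e_r$ using all symbols equally often | words of length $m$ over $e_1,\dots,e_r$, followed by one $\ast$ |
| intended value of $\ast$ | $1$ | $\varepsilon$ |
| padding $\pi$ | $e_1\cdots e_r$ | empty |

A bar denotes the result of inserting intended values. A *constant* may depend on $\Sigma$, and in regime M on $r$.

List the codes as $c_1,\dots,c_T$. Obtain the pattern $\hat c$ from a code $c$ by replacing its $j$-th star with a variable $x_j$.

If a ground substitution with all $e_i\mapsto\bar e_i$ maps $\hat c_j$ to $\bar c_l$, then $j=l$. Indeed, comparing lengths and numbers of zeros forces each star to take its intended value, and $\bar c$ determines $c$.

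**Markers and records.** A *run* is a maximal block of zeros, and a *marker* is a word $10^j1$. A *fresh* marker has a run longer than every run in the words built before it. All runs below are bounded by constants, so all markers are constant words.

Given four distinct markers, written as brackets, define the *record*
$$R(t,z)=[\,t\,\langle\,z\,\rangle\,t\,].$$

**Lemma 5.1.** *Suppose the four brackets occur in a word only as the brackets of disjoint records $R(1^l,z_l)$ with distinct keys $1^l$. Then every factor of the form $R(t,z)$ is one of these records, with the same key and content.*

*Proof.* The first copy of $t$ is either a key or begins with a key followed by $\langle$. The second copy is either a key or begins with a key followed by $]$. The copies are equal and these two markers have different runs. So both copies are keys, and they belong to the same record. □

**The catalogue.** Choose fresh brackets and a fresh marker $\dashv$, and put
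$$S_i=y\,R(t,\hat c_i)\,y'\dashv .$$
Deleting $e_1,\dots,e_r$ from $S_i$ gives a pattern $S^-$ that does not depend on $i$. Each star variable occurs once and can absorb neighbouring letters, so $L(S_i)=L(S^-)$.

Let $\bar S_i$ be $S_i$ with only $e_1,\dots,e_r$ replaced by their intended values. Define
$$\bar h=1\,R(1^{T+1},1^m)\,1\dashv\ \in L(S^-),\qquad Y_i=\Big(\prod_{l=i}^{T}111\,R(1^l,\bar c_l)\Big)\,1\dashv 1\,\bar h\,\bar\pi^2,\qquad Y=Y_1 .$$

**Lemma 5.2.** *Let $i<T$. Every factor of $Y$ that lies in $L(\bar S_i)$ also lies in $L(\bar S_{i+1})$. No factor of $Y_{i+1}$ lies in $L(\bar S_i)$.*

*Proof.* By Lemma 5.1 and the remark on codes, the record in $\bar S_i$ can match only record number $i$. (The content of record $T+1$ has no zero.) This proves the second claim. A factor of $Y$ that contains record $i$ and ends with $\dashv$ also contains record $i+1$, with non-empty words left over for $y$ and $y'$. □

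Let $F$ be the finite set of words $va$, with $a\in\Sigma$, such that $v$ is a possibly empty factor of $Y$ and $va$ is not a factor of $Y$. A word is a factor of $Y$ exactly when it has no factor in $F$.

Write $F=\{\phi_1,\dots,\phi_{|F|}\}$. With fresh markers $\|$ and $\diamond$, put
$$O=\bar h\,\|\,\bar e_1\,\|\cdots\|\,\bar e_r\,\|\diamond\phi_1\diamond\phi_2\diamond\cdots\diamond\phi_{|F|}\diamond .$$
This word is very long, but it is computable from $(m,r)$.

**Lemma 5.3.** *There are fresh markers $\top,\bot$, a constant finite set $\mathcal E$ of patterns, a binary word $I$ of length $O(\log mr)$, and a word $W=IJ\top O\bot$ with $J\neq\varepsilon$, such that:*

1. *the runs of $W$ are bounded by a constant, and $\top$ and $\bot$ occur once each in $W$;*
2. *$W$ is the only word that begins with $I$, ends with $\bot$, and has no factor in $\bigcup_{E\in\mathcal E}L(E)$.*

*The variables of $\mathcal E$ may be taken all erasable or all solid.*

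*Proof.* Take a deterministic one-tape machine that computes $O$ from $(m,r)$ in binary. Present it by finitely many rewriting rules $\ell\to\ell'$ on configurations. Encode its states, tape symbols and end symbols by fresh markers.

The machine first computes $O$ in its own symbols. It then sweeps from right to left, converting them into letters of $\Sigma$ behind the head and removing the end symbols. Its configurations are $C_1,\dots,C_K$, where $C_K=\mathsf{halt}\,O$ and $\mathsf{halt}$ is the marker of the halting state. Left sides of rules are products of the machine's markers. Each earlier configuration has exactly one occurrence of a left side and none of $\mathsf{halt}$, and $C_K$ has no left side.

Using records $R'$ with fresh brackets, put
$$W=R'(1,C_1)\,R'(1^2,C_2)\cdots R'(1^K,C_K)\,\top O\bot ,$$
and let $I$ be the first record. Consider the finitely many pairs of erasing patterns
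$$(G,G')=\big(R'(t,u\ell v),\ R'(t1,u\ell'v)\big)\quad\text{and}\quad\big(R'(t,\mathsf{halt}\,v),\ \top v\bot\big).$$

A *fault* is a word $\sigma(G)\,\xi\,b$, where $\xi a$ is a prefix of $\sigma(G')$ and $a\ne b$ are letters. The faults are the instances of finitely many patterns:

- if $a$ comes from a terminal, with $G'=G_1aG_2$, take $GG_1b$;
- if it comes from a variable, with $G'=G_1xG_2$, substitute $x'ax''$ for $x$ in $GG_1$ and append $x'b$.

Let $\mathcal E$ consist of these patterns and the words $\bot b$ for $b\in\Sigma$. For the solid version, replace each pattern by all those obtained by deleting a subset of its variables.

By Lemma 5.1, every occurrence of some $\sigma(G)$ in $W$ is a record, and it is followed by $\sigma(G')$. So $W$ has no forbidden factor.

Conversely, a word that begins with $I$ and has no fault is comparable with $W$, by induction along the records. If it ends with $\bot$, it is not a proper prefix of $W$. If it also has no factor $\bot b$, it equals $W$. □

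**The tests.** Put
$$X=I\,z\,\top\,h\,\|\,e_1\,\|\cdots\|\,e_r\,\|\,z'\,\bot .$$
Counting the markers $\|$ after $\top$ shows that exactly one substitution maps $X$ to $W$. It sends $h$ to $\bar h$ and $e_i$ to $\bar e_i$, and it defines the intended values of $z$ and $z'$.

Obtain $\tilde X$ from $X$ by replacing the terminals $0,1$ with variables $b_0,b_1$, whose intended values are $0,1$. Let $\kappa$ be a variable whose intended value is a fresh marker $\bar\kappa=10^N1$. Set
$$A=\kappa\,\kappa\,b_0\,\kappa\,b_1\,\kappa\,\tilde X,\qquad H=\bar\kappa\,\bar\kappa\,0\,\bar\kappa\,1\,\bar\kappa,\qquad\text{so that }\bar A=HW .$$
The pattern $A$ is terminal-free and has length $O(r+\log m)$. Call $\kappa,b_0,b_1,z,h,z'$ its *auxiliary* variables.

Let $E_1,\dots,E_{s-1}$ list the following patterns:

- (a) the words $vb$, where $va$ is a prefix of $H$ and $a\ne b$ are letters;
- (b) the pattern $Hx\,0^N$;
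- (c) the patterns $HxE$, for $E\in\mathcal E$.

In regime M, include also the versions with $x$ deleted. Finally put $E_s=x\top x'\diamond f\diamond$. Rename so that different tests use disjoint sets of new variables. The list of tests is constant.

**Lemma 5.4.**

1. *No prefix of $\bar A$ is an instance of any $E_j$ with $j<s$.*
2. *Suppose $\sigma(\kappa)\ne\varepsilon$ and no prefix of $\sigma(A)$ is an instance of any $E_j$ with $j<s$. Then $\sigma$ gives every variable of $A$ its intended value.*
3. *For each $\phi\in F$, some instance of $E_s$ with $f\mapsto\phi$ is a prefix of $\bar A$. Whenever an instance of $E_s$ is a prefix of $\bar A$, the value of $f$ is not a factor of $Y$.*

*Proof.* Part 1 follows from Lemma 5.3 and the freshness of $\bar\kappa$. Part 3 follows from the form of $O$, since any two markers $\diamond$ after $\top$ enclose a word of $F$.

For part 2, the tests (a) make $\sigma(A)$ comparable with $H$. The word $\bar\kappa^2=10^N110^N1$ has no shorter non-empty square prefix, so $\sigma(\kappa)$ begins with $\bar\kappa$. By (b), the only occurrences of $\bar\kappa$ in $\sigma(A)$ are the four in $H$. The four copies of $\sigma(\kappa)$ must start at them, which fixes $\kappa$, $b_0$ and $b_1$.

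Now $\sigma(A)=H\sigma(X)$. By (c) and Lemma 5.3, $\sigma(X)=W$. □

## 6. The long chains

**The patterns.** Let $M-1$ be the number of occurrences of auxiliary variables in $A$. With new variables $u_j$, put
$$U_j=\pi^M A\,u_j\,\pi^{2M}\qquad(1\le j\le s).$$
Let $\tau=\pi$ in regime M and $\tau=\kappa$ in regime E.

Each $\bullet$ below is a *blank*, meaning a new variable that occurs nowhere else. The *cells* of the $i$-th pattern are the following, where $1\le j\le s$ and $x$ ranges over the auxiliary variables.

$$
\begin{array}{lll}
(1_j)&\bullet\,U_{j-1}\,U_j\,E_j\,\bullet&\text{(for } j=1\text{, just } U_1E_1\bullet\text{)}\\
(2_j)&\bullet\,U_j\\
(3_j)&\bullet\,E_j\,\bullet\,A\,\pi^M\\
(4)&\bullet\,U_s\,\tau\\
(5_x)&\pi\,x\,\bullet\quad\text{and}\quad\bullet\,x\,\pi&\text{(two cells)}\\
(6)&\bullet\,f\,S_i\,\bullet\,h\,\pi^2
\end{array}
$$

Only cell (6) depends on $i$. Define the *witness substitution* $\theta_i$ as follows.

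- The variables of $A$ take their intended values.
- Blanks and test variables take the value $1$.
- The remaining variables of $S_i$ are chosen so that cell (6) becomes $Y_i$.
- Each $u_j$ takes the value $0^{N_j}$, where $N_j=(s+1-j)B$. The constant $B$ exceeds every run of $\bar A$ and $\bar\pi$ and every length $|\theta_i(E_l)|$.

Write $\bar U_j=\theta_i(U_j)$ and $\bar E_j=\theta_i(E_j)$. By the choice of $B$, the word $10^{N_j}$ occurs exactly once in $\bar U_j$. It also occurs exactly once in the image of cell $(1_{j+1})$, or of cell (4) when $j=s$.

Choose a marker $\#$ that is fresh for all the cell images. Let $P_i$ be the concatenation of the cells, in a fixed order, separated by $\#$. There are constantly many cells and the code is written only once, so
$$|P_i|=m+O(r+\log m).\tag{$*$}$$

**Proposition 6.1.** *For $i<T$, we have $L(P_i)\subseteq L(P_{i+1})$.*

*Proof.* Let $\sigma$ be a ground substitution and put $w=\sigma(\pi)$. In regime M with $w=\varepsilon$, all of $e_1,\dots,e_r$ are erased, so $\sigma(P_i)=\sigma(P_{i+1})$. We may therefore assume that $w$ is a legal value for every variable: it is non-empty in regime M, and empty in regime E.

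Suppose an instance $\eta(E_j)$ is a prefix of $\sigma(A)$. Define the *release at $j$* to be the following substitution $\rho$.

- It erases $e_1,\dots,e_r$ and sends every auxiliary variable to $w$.
- It sends $u_l$ to $w\,\sigma(Au_l)\,w^{2M}$ for $l<j$, and to $w$ for $l\ge j$.
- It agrees with $\eta$ on $E_j$, and with $\sigma$ on the other tests.

Then
$$\rho(A\pi^M)=w^{M-1},\qquad \rho(U_l)=\sigma(U_l)\ \ (l<j),\qquad \rho(U_l)=w^M\ \ (l\ge j).$$
The blanks can be given legal values so that cells (1)–(5) keep their $\sigma$-images.

- Cells $(1_l)$ and $(2_l)$ with $l<j$ need no change.
- In $(1_j)$, the word $w^M\eta(E_j)$ is a prefix of $\sigma(U_j)$, and the last blank takes the rest.
- In $(1_l)$ with $l>j$, the word $w^{2M}\sigma(E_l)$ is a suffix of $\sigma(U_lE_l)$, and the first blank takes what precedes it.
- The images of $(2_l)$ with $l\ge j$, and of (4), end with $w^M$. Also $\rho(\tau)=\varepsilon$.
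- In $(3_l)$ with $l\ne j$, the second blank absorbs $\sigma(A)w$.
- In $(3_j)$, match $E_j$ at the start of $\sigma(A)$. The second blank takes the rest of $\sigma(A)$ followed by $w$.
- The two images in $(5_x)$ respectively begin and end with $w$.

It remains to choose a release and treat cell (6).

*Case 1: some $E_j$ with $j<s$ has an instance that is a prefix of $\sigma(A)$.* Release at $j$. In cell (6), the variable $f$ is unchanged, and $S_{i+1}$ has become $S^-$, which matches $\sigma(S_i)$. The second blank absorbs $\sigma(h)w$.

*Case 2: $\sigma(\kappa)=\varepsilon$.* This happens only in regime E. Use the same formulas with $j=s+1$, changing no test. Cell (4) keeps its image because $\sigma(\tau)=\rho(\tau)=\varepsilon$. The other cells are handled as in Case 1.

*Case 3: neither of the above.* By Lemma 5.4(2), all variables of $A$ have their intended values. If $\sigma(S_i)$ is a factor of $Y$, it lies in $L(\bar S_{i+1})$ by Lemma 5.2. We then change only $y,t,y'$ and the star variables, which occur in no other cell.

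Otherwise $\sigma(S_i)=v\phi v'$ with $\phi\in F$. By Lemma 5.4(3) we may release at $s$ with $f\mapsto\phi$. The image of cell (6) factors as
$$\sigma(\bullet f)\,v\ \cdot\ \phi\ \cdot\ v'\,\sigma(\bullet)\,\bar h\ \cdot\ w\ \cdot\ w .$$
The third factor lies in $L(S^-)$, because $\bar h$ does and $S^-$ begins with a variable that occurs once. So the five factors serve as the images of $\bullet$, $f$, $S_{i+1}$, $\bullet$ and $h\pi^2$. □

**Proposition 6.2.** *For large $m$ and $i<T$, we have $\theta_{i+1}(P_{i+1})\notin L(P_i)$.*

*Proof.* Suppose $\rho(P_i)=\theta_{i+1}(P_{i+1})$. The marker $\#$ occurs in this word only between cells, so the equality holds cell by cell.

*Step 1: the word $\bar A0$ is not a factor of the image $1\bar E_j1\bar A\bar\pi^M$ of $(3_j)$.* The word $H$ occurs in $\bar A\bar\pi^M$ only as a prefix. This excludes an occurrence of $\bar A$ starting after the displayed one. For large $m$ we have $|\bar A|\ge|1\bar E_j1H|$. An occurrence starting earlier would then contain the displayed $H$ at a positive offset, which is excluded too. The displayed occurrence is not followed by $0$.

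*Step 2: $\rho(U_j)=\bar U_j$ for every $j$.* We use induction on $j$. For $j>1$, the unique factor $10^{N_{j-1}}$ fixes the position of $\rho(U_{j-1})$ in cell $(1_j)$. For $j=1$, the cell begins with $U_1$. In both cases
$$\rho(U_jE_j)\text{ is a prefix of }\bar U_j\bar E_j1 .$$

By $(2_j)$, the word $\rho(U_j)$ is a suffix of $1\bar U_j$. It is not all of $1\bar U_j$, since $\bar U_j$ is not a power of $1$. So it is both a prefix and a suffix of $\bar U_j$. Suppose that it is a proper one. We show first that it equals $\bar\pi^M$.

It cannot contain $10^{N_j}$, which occurs only once in $\bar U_j$. If it is non-empty, it begins with $1$. Hence it is a suffix of $\bar\pi^{2M}$. In regime E it is therefore empty, as required.

In regime M the word $\bar\pi$ is unbordered, because it begins with $1$ and ends with its unique longest run. Consider a non-empty word that is a prefix of a word beginning with $\bar\pi$ and a suffix of a word ending with $\bar\pi$. Such a word has length at least $|\bar\pi|$.

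By cells (5), this applies to $\rho(\pi)$ if that is non-empty, and otherwise to $\rho(x)$ for every auxiliary $x$. Since $u_j$ is solid, in either case $|\rho(U_j)|>(M-1)|\bar\pi|$. So $\rho(U_j)$ is a suffix of $\bar\pi^{2M}$ that begins with $\bar\pi$. It is thus a power of $\bar\pi$, with exponent at least $M$. The exponent is at most $M$, because $\bar A$ begins with $10$ and $\bar\pi$ with $11$.

So $\rho(U_j)=\bar\pi^M$ in both regimes, and $\rho(E_j)$ is comparable with $\bar A0$. By cell $(3_j)$ and Step 1, it is a prefix of $\bar A$. For $j<s$ this contradicts Lemma 5.4(1). For $j=s$ it contradicts Lemma 5.4(3), since cell (6) makes $\rho(f)$ a factor of $Y$. This completes the induction.

*Step 3: the contradiction.* The position of $\rho(U_s)=\bar U_s$ in cell (4) is fixed, so $\rho(\tau)=\bar\tau$. In both regimes we now have $\rho(\pi)=\bar\pi$ and $\rho(\kappa)\ne\varepsilon$.

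Hence $\rho(Au_s)=\bar A0^{N_s}$. By cell $(3_s)$ and Step 1, $\rho(A)$ is a prefix of $\bar A$. Parts 1 and 2 of Lemma 5.4 show that $e_1,\dots,e_r$ have their intended values. Cell (6) then gives a factor of $Y_{i+1}$ in $L(\bar S_i)$, contrary to Lemma 5.2. □

**Theorem 6.3.** *Let $\Sigma$ be a finite alphabet with at least two letters. For each fixed $r\ge1$ there is a constant $C$ such that, for all large $n$,*
$$n^{-C}(r+1)^n\ \le\ D_r(n)\ \le\ (n+1)^3(r+1)^n .$$
*Moreover $D_E(n)=(\Theta(n/\log n))^n$.*

*Proof.* The upper bounds are Proposition 3.1. Propositions 6.1 and 6.2 give the chain $L(P_1)\subsetneq\cdots\subsetneq L(P_T)$.

In regime M, the estimate $(*)$ allows $m=n-O(\log n)$. The number $T$ is the largest of at most $(m+1)^r$ multinomial coefficients with sum $(r+1)^m$. So $T\ge(r+1)^m/(m+1)^r$.

In regime E, take $r=\lceil n/\log n\rceil$. Then $(*)$ allows $m=n-O(n/\log n)$, and $T=r^m=r^n2^{-O(n)}$. □

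**Corollary 6.4.** *Consider the patterns of length at most $n$ over such an alphabet, for large $n$.*

1. *With one erasable variable allowed, a measure that is strictly monotone under inclusion takes at least $2^n/n^{O(1)}$ values. On erasing patterns it takes at least $(\Omega(n/\log n))^n$ values.*
2. *The same lower bounds hold for the worst-case number of mind changes of any learner that identifies the respective class from positive data.*
3. *Unions of two non-erasing languages of such patterns form strict chains with $2^n/n^{O(1)}$ members, even when one of the two languages is the same throughout.*

*Proof.* Part 1 is immediate. For part 2, present a text for the smallest language of the chain until the learner names it. Continue with a text for the next language, and so on.

For part 3, take $r=1$. The language $L(P_i)$ is the union of the non-erasing language of $P_i$ and that of its skeleton. The skeleton does not depend on $i$. □

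## 7. What remains open

*The morphic base.* By (F2), Theorems 4.1 and 4.2 also bound the longest chain of terminal-free erasing languages. They place its exponential growth rate between $2^{1/21}$ and $4$. Neither bound has been optimised.

*The constant for erasing patterns.* Our chain falls short of the Bell number $B_n$ by a factor $2^{O(n)}$, which is the cost of listing $e_1,\dots,e_r$ inside $A$. We do not know whether $D_E(n)\ge B_n2^{-o(n)}$.

## References

[1] D. Angluin, *Finding patterns common to a set of strings*, J. Comput. System Sci. **21** (1980), 46–62.

[2] D. Berend and T. Tassa, *Improved bounds on Bell numbers and on moments of sums of random variables*, Probab. Math. Statist. **30** (2010), 185–205.

[3] J. Bremer and D. D. Freydenberger, *Inclusion problems for patterns with a bounded number of variables*, Inform. and Comput. **220–221** (2012), 15–43.

[4] D. D. Freydenberger, *Inclusion of Pattern Languages and Related Problems*, dissertation, Goethe-Universität Frankfurt, 2011. Proposition 7.4 is cited as reported in [8].

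[5] D. D. Freydenberger and D. Reidenbach, *Bad news on decision problems for patterns*, Inform. and Comput. **208** (2010), 83–96.

[6] D. D. Freydenberger and D. Reidenbach, *Existence and nonexistence of descriptive patterns*, Theoret. Comput. Sci. **411** (2010), 3274–3286.

[7] T. Jiang, A. Salomaa, K. Salomaa and S. Yu, *Decision problems for patterns*, J. Comput. System Sci. **50** (1995), 53–63.

[8] Korea Superintelligence Labs, *A monotone measure for pattern-language inclusion: every morphic inclusion, every pattern of length at most eight, and the inclusion depth in that range*, manuscript, 2026.

[9] W. Luo, *Compute inclusion depth of a pattern*, COLT 2005, LNCS **3559**, 689–690; reissued as arXiv:2605.30389.

[10] D. Reidenbach, *A non-learnable class of E-pattern languages*, Theoret. Comput. Sci. **350** (2006), 91–102.

[11] T. Shinohara, *Polynomial time inference of extended regular pattern languages*, RIMS Symposia on Software Science and Engineering, LNCS **147** (1983), 115–127.
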